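**TECHNICAL REPORT**

Claude

*Autonomous unpublished manuscript*

# Lower bounds on the on-line time of optimal control strategies for single machine family scheduling

**Abstract.** Optimal control strategies for single machine family scheduling are computed off-line, so that decisions can be taken quickly after a perturbation. This report shows that, for exact decisions and under the Strong Exponential Time Hypothesis (SETH), a polynomial off-line phase saves little in the worst case. Consider $N$ jobs with fixed processing times in a fixed number $K\ge3$ of classes. Dynamic programming finds an optimal next class from scratch in $O(N^E)$ operations, where $E=K$ without setup times, $E=2K$ with sequence-independent setup times, and $E=K^2-K+1$ with sequence-dependent setup times. Under SETH, no data structure built in polynomial time provides this decision in time $O(N^{E-1-\varepsilon})$, for any $\varepsilon>0$, even if the queries differ only in the current time. The lower bound also holds for controllable processing times.

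## 1 Introduction

In [3], the scheduling of several classes of jobs on an unreliable machine is treated as a control problem. Its solution is a set of strategies that give the optimal decision as a function of the state. Setups are added in [10], and the four lemmas of [8] show how to propagate the piece-wise linear costs-to-go from which the strategies are obtained. After a breakdown or a slowdown, the next decision can then be looked up instead of being recomputed.

This report asks how much on-line time any such method can save when its off-line phase is polynomial. The representation of the strategies is left arbitrary. For every fixed $K\ge3$ and fixed processing times, the worst-case saving is at most a factor $N^{1+o(1)}$, unless SETH fails.

| Setup times | Recomputing from scratch | Excluded under SETH, after any polynomial off-line phase |
|---|---|---|
| none | $O(N^{K})$ | $O(N^{K-1-\varepsilon})$ |
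| sequence-independent | $O(N^{2K})$ | $O(N^{2K-1-\varepsilon})$ |
| sequence-dependent | $O(N^{K^2-K+1})$ | $O(N^{K^2-K-\varepsilon})$ |

The upper bounds come from classical dynamic programs of the type given by Psaraftis [15] and by Monma and Potts [13]. The contribution of this report is the last column. For maximum lateness, Ghosh and Gupta [7] reduced the quadratic exponent of [13] to $K$. The last row rules out such a reduction for weighted tardiness under SETH. Conditional lower bounds are known for other scheduling problems, in terms of the magnitude of the processing times [1, 4] or of the number of distinct ones [11]. I am not aware of a published lower bound on the exponent for the present model.

The closest earlier constructions are those of Carstensen [5], Mulmuley and Shah [14], and Gajjar and Radhakrishnan [6]. They give graphs with $n$ vertices whose parametric shortest path cost has $n^{\Omega(\log n)}$ pieces. Lemma 1 below borrows their idea of recursively mirrored paths which encode the digits of a parameter. Two further things are needed here. First, the cost must lie exactly on a parabola at the encoded values, so that the schedule can change the parameter at no net cost. Second, about $N^{E-1}$ states must be made relevant by an instance with only $O(N)$ numbers. The final step, which absorbs the off-line phase through an unbalanced split of a formula, is standard [2, 16].

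Section 2 contains the definitions. Three lemmas are proven in section 3 and illustrated in section 4. They are applied to the scheduling problem in section 5.

## 2 Definitions

**Definition 1** (the model of [8, 9, 10]). There are $N_k$ jobs of class $k$, and $N$ jobs in total. The $i$-th completed job of class $k$, with completion time $C$, costs $\alpha_{k,i}\max\{C-dd_{k,i},0\}$, where $\alpha_{k,i}>0$ and $dd_{k,i}\le dd_{k,i+1}$. Its processing time is chosen in $[pt_k^{\rm low},pt_k^{\rm nom}]$, and each unit of compression costs $\beta_k$. Processing times are *fixed* if $pt_k^{\rm low}=pt_k^{\rm nom}=pt_k$.

Switching from class $h$ to class $k$ takes time $st_{h,k}$ and costs $sc_{h,k}$. Both are zero for $h=k$ and for the first job. There is no preemption and no idle time. A *state* consists of the numbers of completed jobs, the last class served, and the current time.

**Definition 2.** Three *regimes* are considered, each with a number $D$:

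- no setup times, with $D=0$;
- sequence-independent setup times ($st_{h,k}$ depends only on $k$ when $h\ne k$), with $D=K$;
- sequence-dependent setup times, with $D=(K-1)^2$.

In each regime, $E=K+D$.

**Definition 3.** Let $\ell$ bound the bit length of the rational numbers in the instance and in the state. A *controller with exponent $e$* is a pair of deterministic algorithms on a random access machine. The first builds a data structure from the instance in time polynomial in $N$ and $\ell$. The second, given that structure and a state, returns the first class of an optimal continuation in time $N^e\,{\rm poly}(\ell)$.

SETH [12] states that for every $\varepsilon>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$.

**Definition 4.** Let $m$, $b$, $r$ be positive integers with $b\le r$. For $j=1,\dots,m$, let $I_j$ be the set of odd multiples of $2^{j-1}$ between $1$ and $2^m-1$. For $i\in I_j$, let $\sigma_i=1$ if $i/2^{j-1}\equiv1 \pmod 4$, and $\sigma_i=-1$ otherwise.

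A *walk* is a sequence $S_0,\dots,S_{2^m-1}$ in $[-r,r]$ whose steps $u_i=\sigma_i(S_i-S_{i-1})$ belong to $\{0,\dots,b-1\}$. It *spells* $(y_1,\dots,y_m)$ if $u_i=y_j$ for all $j$ and all $i\in I_j$.

**Definition 5.** Let $d=K-2\ge1$. Rename the classes as $0,1,\dots,d$ (the *working* classes) and $*$ (the *markers*). The working classes have *lengths*
$$p_0=3^d,\qquad p_k=3^d+3^{k-1}\quad(1\le k\le d),$$
and markers have length zero. A *slot* offers a choice of words, called *fillings*, of equal length. The *plain $k$-slot* has the single filling $k$, for $0\le k\le d$. The other slots are the following.

| Slot | Early filling | Late filling |
|---|---|---|
| $\mathsf C_k$, $1\le k<d$ | $0\,0*(k+1)$ | $k\,k*k$ |
| $\mathsf C_d$ | $0\,0*0\,0$ | $d\,d*d$ |
| $\mathsf C'_d$ | $d*d\,d$ | $0\,0*0\,0$ |
| $\mathsf D_{h,k}$, $0\le h,k\le d$ | $*\,h\,k$ | $\min\{h,k\}*\max\{h,k\}$ |

If $h\ne k$, the *delay slot* $\mathsf D_{h,k}$ also has the *swapped* filling $*\,k\,h$. A *slot program* consists of:

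- a sequence of slots, in which every non-plain slot has a *price* $ax+a'$ with $a\ge0$;
- job numbers $N_0,\dots,N_d$, and *charges* $G_k(j)\ge0$ for $1\le j<N_k$;
- a $K\times K$ matrix $\widehat{st}$ of nonnegative multiples of $1/2$ with zero diagonal, which defines $\Delta_{h,k}=\widehat{st}_{h,*}+\widehat{st}_{*,k}-\widehat{st}_{h,k}$ for working classes $h,k$.

A *run* chooses a filling for every slot so that each working class $k$ occurs $N_k$ times. A *clock* $x$ starts at a given integer $t$. A late filling of $\mathsf D_{h,k}$ adds $\Delta_{h,k}$ to the clock, and a swapped filling adds $\Delta_{h,k}-\Delta_{k,h}$. No other filling changes it.

Let ${\rm gap}_k(j)$ be the total length strictly between the $j$-th and $(j+1)$-th occurrences of $k$, divided by $p_0$. The *cost* of a run is $\sum_{k,j}G_k(j)\,{\rm gap}_k(j)$ plus the prices of the slots filled late. Each price is evaluated at the clock value just before its slot.

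## 3 Lemmas

Lemma 1 extracts the digits of the clock with a single counter. Lemma 2 turns slot programs into scheduling instances. Lemma 3 turns formulas into slot programs.

**Lemma 1.** With reference to definition 4, let $B=2^{m+7}r$ and $w_j=B^{m-j}$. There is an explicit function
$$\Phi(x,S)=\sum_{i=1}^{2^m-1}\big(c_iu_i^2+c_i'u_ix\big)+\sum_{i=0}^{2^m-1}c_i''S_i^2,\qquad c_i\ge0, \tag{1}$$
such that, for every integer $x$ and every walk $S$:

1. if $S$ spells $(y_1,\dots,y_m)$ and $x=\sum_jw_jy_j$, then $x^2+\Phi(x,S)=0$, and $S_{2^j-1}=S_0+y_j$ for every $j$;
2. in every other case, $x^2+\Phi(x,S)\ge2^{-m-3}$.

*Proof.* Let $\bar S_i=(S_i+S_{i-1})/2$ and $T_i=u_i\bar S_i=\sigma_i(S_i^2-S_{i-1}^2)/2$. For $i\in I_j$ and $l<j$, the positions $i^\pm=i\pm2^{l-1}$ belong to $I_l$. Put $\Pi_{i,l}=\sigma_i(T_{i^+}-T_{i^-})$ and
$$\Phi(x,S)=\sum_{j=1}^m\frac1{|I_j|}\sum_{i\in I_j}\Big(w_j^2u_i^2-2xw_ju_i+2\sum_{l<j}w_lw_j\Pi_{i,l}\Big).$$
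This function has the form (1).

If $i\in I_j$ and $0<g<2^{j-1}$, then $i-g$ and $i+g$ lie in the same set as $g$. Their signs are opposite, because their odd parts differ by twice an odd number.

Suppose that the steps are constant on each of $I_1,\dots,I_{l-1}$. Then the signed steps strictly between $i^-$ and $i^+$ cancel in pairs, except for step $i$. Hence
$$\bar S_{i^+}-\bar S_{i^-}=\sigma_iu_i+\sigma_{i^+}(u_{i^+}-u_{i^-})/2,$$
and, for every real $\lambda$,
$$\Pi_{i,l}-\lambda u_i=\sigma_i\Big[(u_{i^+}-\lambda)\bar S_{i^+}-(u_{i^-}-\lambda)\bar S_{i^-}+\lambda\sigma_{i^+}\frac{u_{i^+}-u_{i^-}}2\Big]. \tag{2}$$
If moreover all steps on $I_l$ equal $y_l$, this gives $\Pi_{i,l}=y_lu_i$.

If $S$ spells $(y_1,\dots,y_m)$, it follows that $x^2+\Phi=(x-\sum_jw_jy_j)^2$, which is zero or at least one. Cancellation around position $2^{j-1}$ gives $S_{2^j-1}=S_0+y_j$.

Otherwise, let $I_l$ be the first set on which the steps are not constant, and let $y_j$ be their value on $I_j$ for $j<l$. Put
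$$\lambda=\Big(x-\sum_{j<l}w_jy_j\Big)\Big/w_l,\qquad \mu=\max_{i\in I_l}|u_i-\lambda|\ge\tfrac12 .$$
Substituting $\Pi_{i,l'}=y_{l'}u_i$ for $l'<l$ yields
$$x^2+\Phi=\frac{w_l^2}{|I_l|}\sum_{i\in I_l}(u_i-\lambda)^2+\sum_{j>l}\frac1{|I_j|}\sum_{i\in I_j}\Big(w_j^2u_i^2+2w_lw_j(\Pi_{i,l}-\lambda u_i)+2\!\!\sum_{l<l'<j}\!\!w_{l'}w_j\Pi_{i,l'}\Big).$$
Since $|\lambda|\le r+\mu$ and $|u_{i^+}-u_{i^-}|/2\le\min\{\mu,r\}$, equation (2) gives $|\Pi_{i,l}-\lambda u_i|\le4r\mu$. Also, $|\Pi_{i,l'}|\le2r^2$ and $\sum_{j>l}w_j\le2w_l/B$. Therefore
$$x^2+\Phi\ge w_l^2\Big(2^{-m}\mu^2-\frac{16r\mu}B-\frac{8r^2}{B^2}\Big)\ge2^{-m-1}\mu^2\ge2^{-m-3}.\qquad\square$$

**Lemma 2.** Fix $K\ge3$. Consider a slot program with $n$ slots and at least one run, whose numerators and denominators are at most $U\ge2$ in absolute value. In time $n\,{\rm poly}(\log nU)$ one can construct a number $\eta>0$ and an instance with $O(n)$ jobs, fixed processing times, no setup costs, setup times $\eta\,\widehat{st}$, and numbers of $O(\log nU)$ bits, with the following properties.

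Let $\Sigma(t)$ be the state in which exactly one job, a marker, is completed and the time is $\eta t$. Every run corresponds to a schedule from $\Sigma(t)$ that begins with the filling of the first slot. For every integer $t\in[0,U]$:

1. the cost of this schedule is the cost of the run plus a constant common to all runs, up to an error of at most $1/8$;
2. every schedule that corresponds to no run costs at least $1$ more than the optimum.

*Proof.* The proof has three parts: the instance is defined, the cost of a schedule is computed, and the optimal schedules are shown to respect the slots. Four parameters $W$, $1/\pi$, $V$, $1/\eta$ are chosen in this order. Each is a sufficiently large integer, polynomial in $nU$.

<u>First part.</u> Put $pt_*=\pi$ and $pt_k=p_k+\eta e_k$, where $e_0=0$ and
$$3e_d+2\Delta_{d,d}=2\Delta_{0,0},\qquad 3e_k+2\Delta_{k,k}=e_{k+1}+\Delta_{0,0}+\Delta_{k+1,k+1}\quad(1\le k<d).$$
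When placed between two markers, the two fillings of $\mathsf C_k$, or of $\mathsf C'_d$, then take exactly the same time, setups included. The late and swapped fillings of $\mathsf D_{h,k}$ exceed the early one in duration by $\eta\Delta_{h,k}$ and $\eta(\Delta_{h,k}-\Delta_{k,h})$, respectively.

Marker $0$ is the one already completed; it has due-date $0$ and weight $1$. The remaining markers are numbered slot by slot. Each slot has one *probe* if it is not plain, followed by $H=8p_0+1$ *pins*. The schedule corresponding to a run lists, for each slot, its filling and then its pins.

For an arbitrary schedule, let $\lambda_j$ be the total length of the working jobs before marker $j$. The completion time of that marker is $\lambda_j+j\pi+\eta\xi_j$, where $\xi_j$ is the sum of $t$ and of the numbers $e_k$ and $\widehat{st}_{h,k}$ incurred so far. Thus $|\xi_j|=O(nU)$. Each probe $j$ has a constant $\xi_j^0$ such that $\xi_j=\xi_j^0+x$ in every run that fills its slot late, where $x$ is the clock before the slot.

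Let $Z_i$ be the total length of the first $i$ slots. For a pin $j$ of slot $i$, put $\tau_j=Z_i$. For the probe $j$ of slot $i$, let $\tau_j^-$ and $\tau_j$ be $Z_{i-1}$ plus the length before $*$ in the early and in the late filling, respectively. Then $Z_{i-1}\le\tau_j^-<\tau_j<Z_i$. With $G_k(0)=G_k(N_k)=0$, the data are as follows.

| Job | Weight | Due-date |
|---|---|---|
| $j$-th job of working class $k$ | $\dfrac{Wp_k}{\pi}+\dfrac{G_k(j-1)-G_k(j)}{p_0}$ | $0$ |
| pin $j$ | $V$ | $\tau_j+j\pi+\frac12$ |
| probe $j$, with price $ax+a'$ | $V+a/\eta$ | $\tau_j+j\pi+\eta\xi_j^0-\dfrac{W(\tau_j-\tau_j^-)+a'}{V+a/\eta}$ |

For large parameters, all weights and processing times are positive and the due-dates of the markers increase.

<u>Second part.</u> Gaps are defined for arbitrary schedules as they are for runs. Let $Y$ be an integer, polynomial in $nU$, that bounds
$$\sum_{k,j}G_k(j)\,{\rm gap}_k(j)+\sum_{\rm probes}\big(|a'|+a|\xi_j-\xi_j^0|\big)$$
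for all schedules and all $t$. It does not depend on the four parameters. Take $W=2Y+2$.

For a working job of length $p$, let $\bar C$ be the total length up to and including it. Three sums over the working jobs are needed:

- the sum of $p\,\bar C$ does not depend on the schedule;
- the sum of $p$ times the number of preceding markers $j\ge1$ is $\sum_{j\ge1}(Z_n-\lambda_j)$;
- summation by parts turns the sum of $(G_k(j-1)-G_k(j))\,\bar C/p_0$ into $\sum G_k(j)\,{\rm gap}_k(j)$ plus a constant.

Hence, up to an additive constant, the working jobs cost
$$W\sum_{j\ge1}(\tau_j-\lambda_j)+\sum_{k,j}G_k(j)\,{\rm gap}_k(j),$$
with an error below $1/16$ once $\pi$ and then $\eta$ are small enough.

If $\lambda_j>\tau_j$ for some $j$, that marker is tardy by at least $1/4$. For large $V$, such a schedule costs at least $1$ more than the schedule of any run. Assume therefore that $\lambda_j\le\tau_j$ for all $j$. Then the only tardy markers are the probes with $\lambda_j=\tau_j$, and each costs
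$$W(\tau_j-\tau_j^-)+a'+(a+V\eta)(\xi_j-\xi_j^0).$$
The terms containing $V\eta$ total less than $1/16$ for small $\eta$.

For a probe, let $\psi_j=\tau_j^--\lambda_j$ if $\lambda_j<\tau_j$, and $\psi_j=0$ otherwise. Define the integer
$$\Psi=\sum_{\rm pins}(\tau_j-\lambda_j)+\sum_{\rm probes}\psi_j .$$
Up to a constant and an error of $1/8$, the schedule costs
$$W\Psi+\sum_{k,j}G_k(j)\,{\rm gap}_k(j)+\sum_{\text{probes with }\lambda_j=\tau_j}\big(a(\xi_j-\xi_j^0)+a'\big).$$
A run has $\Psi=0$, which proves statement 1. By the choice of $W$, statement 2 follows if $\Psi\le0$ holds only for runs.

<u>Third part.</u> All lengths lie in $[p_0,4p_0/3]$, and the excesses $p_k-p_0$ are $0$ and distinct powers of $3$. Consequently, a multiset of one or two working jobs is the only multiset of its length. The only multisets of length $3p_k$, $k\ge1$, are those of the two fillings of $\mathsf C_k$.

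Consider a multiset having the length of a non-plain slot. No part of it has a length strictly between the early and the late position of $*$:

- For $\mathsf C_k$, a length in $(2p_0,2p_k)$ would be that of a pair. The available pairs have length $2p_0$, $2p_k$, or $2p_0+3^k>2p_k$.
- For $\mathsf C'_d$, no multiset has a length in $(p_d,2p_0)$.
- For $\mathsf D_{h,k}$, the two positions are $0$ and the length of the shorter job.

Call slot $i$ *tight* if its last pin has $\lambda_j=Z_i$, and regard slot $0$ as tight. If slots $i-1$ and $i$ are tight, the preceding observation gives $\psi_j\ge0$ for the probe of slot $i$. In every case $\psi_j\ge-4p_0$. The pins of a non-tight slot contribute at least $H>8p_0$ to $\Psi$, and such a slot affects at most two probes.

Thus $\Psi\le0$ forces every slot to be tight, and then every term of $\Psi$ to vanish. All pins of slot $i$ are then at $Z_i$, and every probe is at $\tau_j^-$ or $\tau_j$. By the uniqueness of multisets of at most two jobs, every slot contains one of its fillings. $\square$

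**Lemma 3.** Fix $K\ge3$, a regime, and positive integers $q$ and $s$. Let $b\ge2$ be a power of two and $M=b^s$. Consider a CNF formula with $n_c\ge1$ clauses and $(q+E-1)\log_2M$ variables, of which the first $q\log_2M$ are called *query variables*.

In time $Mbn_c\,{\rm poly}(\log bn_c)$ one can construct a slot program with $O(Mbn_c)$ slots, the first of which is $\mathsf C_d$. Its numerators and denominators are bounded by $(bn_c)^{O(1)}$. Its matrix $\widehat{st}$ belongs to the regime and satisfies the triangle inequality. Every assignment $\zeta$ of the query variables has an explicit initial clock $t_\zeta\le b^{O(1)}$ such that:

1. if $\zeta$ extends to a satisfying assignment, every run that fills the first slot late costs at least $1$ more than the cheapest run;
2. otherwise, every run that fills the first slot early costs at least $1$ more than the cheapest run.

The implicit constants depend on $K$, $q$, and $s$.

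*Proof.* The first three parts describe the encoding, two instructions, and the program. The fourth part defines the charges, the fifth computes the cost of a run, and the sixth proves the two statements.

<u>First part.</u> Divide the variables into blocks of $\log_2M$ variables each. There are $q$ query blocks, $D$ *clock blocks*, $d$ *counter blocks*, and one *round block*. Divide the query blocks and then the clock blocks into $m=(q+D)s$ *digits* of $\log_2b$ variables. The value of a block or digit *satisfies* a clause if it makes one of its literals true. Put
$$F=(m+2)b,\qquad r=3F+2^mb,\qquad R=3r+3^d,\qquad B=2^{m+7}r .$$
Let $t_\zeta=\sum_{j\le qs}B^{m-j}y_j$, where $y_1,\dots,y_{qs}$ are the digits of $\zeta$.

Choose a set $\mathcal P$ of $D$ pairs of working classes as below. Give the numbers $\Delta_{h,k}$, $(h,k)\in\mathcal P$, the values $1,B^s,\dots,B^{s(D-1)}$, assigning the largest ones to the pairs with $h=k$. These values are realized as follows.

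- *No setup times.* Take $\mathcal P=\emptyset$ and $\widehat{st}=0$.
- *Sequence-independent.* Take all pairs $(k,k)$ and the pair $(0,1)$. A switch to $*$ has $\widehat{st}=1$, and a switch to $k$ has $\widehat{st}=\Delta_{k,k}-1$.
- *Sequence-dependent.* Take all pairs. Put $\widehat{st}_{*,k}=\widehat{st}_{k,*}=\Delta_{k,k}/2$ and $\widehat{st}_{h,k}=(\Delta_{h,h}+\Delta_{k,k})/2-\Delta_{h,k}$.

The triangle inequality is immediate in the first two cases. In the third, it holds because all values are positive and each $\Delta_{k,k}$ is at least twice every off-diagonal value.

<u>Second part.</u> The program is assembled from plain slots, delay slots, and two instructions.

The instruction ${\rm Move}(k;u^-,u^+)$, where $1\le k\le d$ and $u^-\le0\le u^+$, consists of $u^+-u^-$ slots $\mathsf C_k$. Its *value* $u\in[u^-,u^+]$ is $u^-$ plus the number of these slots filled with three jobs of class $k$.

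The *reference run* gives value $0$ to all moves and fills all delay slots early. It defines the numbers $N_k$. Between instructions, let the *counter* $\nu_k$, $1\le k\le d$, be the number of jobs of class $k$ used so far minus the same number in the reference run. A move on $k$ adds $3u$ to $\nu_k$ and, if $k<d$, subtracts $u$ from $\nu_{k+1}$. A choice of fillings is a run exactly when all counters end at zero, since the total length then fixes the number of jobs of class $0$.

A move can be given a cost $\varphi(u)+aux$, where $\varphi$ is convex and $a=0$ unless $k=d$. For $a\ge0$, its slots receive the prices
$$ax+\varphi(i)-\varphi(i-1),\qquad u^-<i\le u^+.$$
For $a<0$, slots $\mathsf C'_d$ with the opposite prices are used instead. By convexity, the cheapest way to obtain the value $u$ costs $\varphi(u)+aux$ plus an *overhead*, which is affine in $x$ and independent of $u$. Moves are free unless a cost is stated.

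A *test* on class $k$, with radius $R'$, consists of $2R'+1$ plain $k$-slots, one plain $0$-slot, and $2R'+1$ plain $k$-slots. Its *address* $A$ is the number of jobs of class $k$ before that $0$-slot in the reference run. In every run,
$${\rm gap}_k(A+\nu_k)=1,\qquad {\rm gap}_k(j)=0\quad\text{for }0<|j-A-\nu_k|\le2R'. \tag{3}$$
A test therefore selects one charge. It will be used to make a nonnegative *payment* and to forbid values of a counter. Each requirement below is one test.

<u>Third part.</u> The program has five phases. The number $L$ is defined after the description of a round.

**A.** ${\rm Move}(d;0,1)$, with cost equal to its value. Call this value $z$.

**B.** For each $(h,k)\in\mathcal P$, there are $B^s-1$ groups. Each group consists of five plain $h$-slots, one slot $\mathsf D_{h,k}$, and five plain $h$-slots. Without swapped fillings, the possible clock increments are exactly the integers in $[0,B^{sD})$. The clock is constant after this phase.

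**C.** ${\rm Move}(k;0,ML)$ for each $k<d$, and ${\rm Move}(d;0,ML+2F-1)$. For each $k$, require $\nu_k\in\{0,L,\dots,(M-1)L\}$, except that $\nu_d=3ML+6F$ is also allowed.

**D.** A padding, then rounds $i=0,\dots,M-1$, then another padding. A padding consists of $4ML$ consecutive plain $k$-slots for each $k=1,\dots,d$.

**E.** Require $\nu_d\equiv6F\pmod L$. Then ${\rm Move}(k;-ML-2F,0)$ for each $k$.

Tests have radius $4ML$ in phases C and E, and radius $R$ in the rounds. Let $o_k=\lfloor\nu_k/L\rfloor$ at the end of phase C. During round $i$, write
$$\rho_k=\nu_k-o_kL,\qquad S=\rho_d/3,\qquad \theta_k=(o_k+i)\bmod M .$$
Round $i$ examines the assignment in which counter block $k$ has value $\theta_k$, the round block has value $i$, and the digits are those of the clock in base $B$. The values $S=0,F,2F$ mean, respectively, "waiting", "checking this round", and "finished". The round is the following.

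1. ${\rm Move}(d;0,F)$. Require $S\in\{0,F,2F\}$.
2. For each clause:
   - **(a)** ${\rm Move}(d;0,(m+1)b)$. If $i$ does not satisfy the clause, this move costs $2\max\{u-mb,0\}$. Require $S$ to be a multiple of $b$.
   - **(b)** ${\rm Move}(k;0,3^{d-1-k})$ for each $k<d$. For each $k<d$, require $\rho_k=0$ unless $\theta_k$ satisfies the clause. Require $\rho_d\ne3F$ unless $\theta_d$ satisfies the clause. Then ${\rm Move}(k;-3^{d-1-k},0)$ for each $k<d$, and require $\rho_k=0$ for each $k<d$.
   - **(c)** Let $S$ perform a walk, using ${\rm Move}(d;0,b-1)$ or ${\rm Move}(d;1-b,0)$ according to the sign of each step, with a test at every position. Pay $2^{m+4}\Phi$ plus a constant: the first sum of (1) is paid by the moves, and the second by the tests, each raised by a constant to make it nonnegative. At position $2^j-1$, forbid $S=F+jb+y$ whenever $0\le y<b$ and the value $y$ of digit $j$ does not satisfy the clause.
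   - **(d)** ${\rm Move}(d;1-F,0)$. Require $S\in\{0,F,2F\}$.
3. ${\rm Move}(d;0,F)$. Require $S\in\{0,2F\}$.

Plain slots are appended so that, in the reference run, a round contains exactly $L$ jobs of each class $1,\dots,d$. Here $L$ is a multiple of $3^d$, $L>6F$, and $L=O(bn_c)$. All rounds have the same slots and the same tests, as functions of $(\theta_k,\rho_k)$. Only the prices in (a) depend on the round. Since $B=O(b)$, the program has $O(Mbn_c)$ slots.

Up to and including the first test that meets a forbidden value, the ranges of the moves give $|S|\le r$ and $|\rho_k|\le R$ in the rounds. They also give $|\nu_k|\le4ML$ at the tests of phases C and E.

<u>Fourth part.</u> Let $\Theta$ be a large integer, fixed in the fifth part. All charges not listed here are zero.

*Phases C and E.* For a test on class $k$ with address $A$, put $G_k(A+\nu)=\Theta$ for every forbidden $\nu$ with $|\nu|\le4ML$.

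*Rounds.* Consider a test of round $0$ on class $k$, with address $A$. Let $g(\theta,\rho)$ be its payment, increased by $\Theta$ at forbidden values. Put
$$G_k(A+lL+\rho)=g(l\bmod M,\rho),\qquad 0\le l<4M,\quad|\rho|\le R. \tag{4}$$
The copy of this test in round $i$ selects the index $A+(o_k+i)L+\rho_k$, whose charge is $g(\theta_k,\rho_k)$, as intended.

*Phase B.* Consider a group with $h\ne k$, and let $j$ be the number of jobs of class $h$ before its delay slot. This number depends only on $z$. Its two possible values are equal, or differ by $3$ or $4$. Put $G_h=\Theta$ at both values. The plain slots of the group make the gap zero at a value that is not the actual one. At the actual value, the gap is $0$ if $h$ precedes $k$ in the filling, and $p_k/p_0\ge1$ otherwise. If $h>k$, subtract $\Theta p_k/p_0$ from the price of the slot, which refunds exactly the charge of the late filling. The net effect is a penalty of at least $\Theta$ on the swapped filling only.

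These sets of indices are disjoint. Indeed, in the reference run they lie within their own test, within phase D, or within their own group, and the addresses of distinct tests of a round on the same class are more than $2R$ apart modulo $L$.

Call a run *admissible* if it has no swapped filling and meets no forbidden value. A run that is not admissible pays an unrefunded charge of at least $\Theta$, either at a swapped filling or at the first forbidden value.

In an admissible run, the unrefunded charges add up to exactly the intended payments. For phases C and E this follows from (3). The same holds for the indices in (4) with $o_k\le l<o_k+M$.

It remains to consider the other values of $l$. Let $A_0$ be the reference number of jobs of class $k$ before round $0$. The indices in (4) with a given $l$ lie strictly between $A_0+lL+R$ and $A_0+(l+1)L$. Moreover, $o_k\le3M$, and $0\le\rho_k\le6F\le R$ before and after the rounds. Thus the indices with $l<o_k$ fall inside the first padding, and those with $l\ge o_k+M$ fall inside the second. Their gaps are zero.

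<u>Fifth part.</u> Let $\Lambda$ be the total coefficient of $x$ in the overheads of the moves, and put
$$Q(x)=2^{m+4}Mn_c\,x^2-\Lambda x .$$
Apart from the refund, give each slot $\mathsf D_{h,k}$ the price $Q(x+\Delta_{h,k})-Q(x)$. This is affine in $x$ with positive slope. In an admissible run with initial clock $t$ and final clock $x$, these prices sum to $Q(x)-Q(t)$.

There are $Mn_c$ walks. Hence, for a number $c(t)$ that depends neither on the run nor on $\Theta$, an admissible run costs at least
$$c(t)+z+\sum_{\rm walks}2^{m+4}\big(x^2+\Phi\big)+\big(\text{costs of the moves in (a)}\big). \tag{5}$$
Equality holds when every move obtains its value in the cheapest way. By lemma 1, all terms after $c(t)$ are nonnegative.

Apart from the refunds, the total price of any run is bounded in absolute value by a polynomial in $bn_c$ that does not depend on $\Theta$. So is $c(t_\zeta)$. Choose $\Theta=(bn_c)^{O(1)}$ so that, for every $\zeta$, every run that is not admissible costs at least $c(t_\zeta)+2$.

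<u>Sixth part.</u> Let $t=t_\zeta$. Three claims complete the proof.

*There is always a run of cost $c(t)+1$.* Take $z=1$ and fill all delay slots early. In phase C, give the move on $d$ its maximum value and the other moves the value $0$. Then $S=2F$. In the rounds, let every walk spell the digits of $t$, return to $2F$ in (d), and give all other moves the value $0$. Phase E can then bring the counters to zero.

*If $\zeta$ extends to a satisfying assignment, there is a run of cost $c(t)$.* Take $z=0$, and use phase B to write the digits of the clock blocks into the clock. Let $i$ be the value of the round block. Choose $o_k\in[0,M)$ so that $(o_k+i)\bmod M$ is the value of counter block $k$. These offsets are produced in phase C by the move values
$$u_k=(o_kL+u_{k-1})/3,\qquad u_0=0,$$
which are integers in $[0,ML/2]$ because $3^d$ divides $L$.

Let every walk spell the digits of the clock. Outside round $i$, proceed as in the first claim, with $S=0$ before that round and $S=2F$ after it. In round $i$, move to $S=F$ in step 1 and to $S=2F$ in step 3. For each clause, the value of the move in (a) is:

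- $jb$, if digit $j$ is used to satisfy the clause;
- $(m+1)b$, if the round block is used;
- $0$, if a counter block is used.

If counter block $k<d$ is used, give the first moves of (b) on $k,\dots,d-1$ their maximum values. Then $\rho_k$ is the only nonzero number among $\rho_1,\dots,\rho_{d-1}$, and $\rho_d=3F-1$. Undo these moves in the second half of (b). All other moves of (b) have value $0$. Every requirement is met, phase E can bring the counters to zero, and (5) equals $c(t)$.

*If a run with $z=0$ costs less than $c(t)+2$, then $\zeta$ extends to a satisfying assignment.* Such a run is admissible. By (5) and lemma 1, every walk spells the base-$B$ digits $y_1,\dots,y_m$ of $x$. Since $0\le x-t<B^{sD}$, the first $qs$ digits are those of $\zeta$.

The exceptional value of $\nu_d$ in phase C cannot be reached with $z=0$. So the rounds start with $S=0$, and phase E forces them to end with $S=2F$.

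Suppose that the treatment of a clause starts with $S=fF$. After (a), $S=fF+vb$ with $0\le v\le m+1$. The last requirements of (b) force the moves of (b) on each class to cancel, so (b) restores this value. The walk ends at $fF+vb+y_m<(f+1)F$, and (d) must return to $fF$. Thus step 2 preserves $S$. Steps 1 and 3 each add at most $F$, so some round $i$ executes step 2 with $f=1$.

Consider any clause in that round.

- If $1\le v\le m$, the test at position $2^v-1$ sees $S=F+vb+y_v$. Hence digit $v$ satisfies the clause.
- If $v=m+1$, then $i$ satisfies the clause, since otherwise (a) would cost at least $2$.
- If $v=0$ and no $\theta_k$ with $k<d$ satisfies the clause, the first requirements of (b) force its first moves to have value $0$. Then $\rho_d=3F$, so $\theta_d$ satisfies the clause.

The assignment examined in round $i$ therefore satisfies the formula.

Every run with $z=1$ costs at least $c(t)+1$, so the second claim gives statement 1. The first and third claims give statement 2. $\square$

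## 4 Examples

### 4.1 Example 1

For $m=2$, the walk that starts at $v$ and spells $(y_1,y_2)$ is
$$v,\qquad v+y_1,\qquad v+y_1+y_2,\qquad v+y_2 .$$
Here $T_1=y_1(v+y_1/2)$ and $T_3=y_1(v+y_2+y_1/2)$, so that $\Pi_{2,1}=y_1y_2$ for every $v$. The cross term of $(By_1+y_2)^2$ is thus obtained from payments that each depend on one position of the walk.

### 4.2 Example 2

For $K=3$, the lengths are $p_0=3$ and $p_1=4$. The slot $\mathsf C_1$ has length $12$, and its probe stands at length $6$ or $8$. Length $7$ would be cheaper for the probe. However, jobs of lengths $3$ and $4$ cannot be completed to length $12$, and the pins outweigh the gain.

With sequence-dependent setups there are four clock blocks, one counter block, and one round block. A single decision then settles a search over $M^6$ assignments, in an instance with $O(M^{1+1/s}n_c)$ jobs.

## 5 Application to the single machine scheduling

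**Theorem 1.** Fix $K\ge3$ and one of the three regimes.

1. With fixed processing times, an optimal decision in any state can be found with $O(N^E)$ arithmetic operations and no off-line phase.
2. Under SETH, there is no controller with exponent $E-1-\varepsilon$ for any $\varepsilon>0$. This holds even for fixed processing times, no setup costs, setup times satisfying the triangle inequality, and queries that differ only in the current time.

*Proof.* <u>First part.</u> This is the classical argument [13, 15]. Label a partial schedule from the given state by its last class and its $K$ job counts. In the sequence-independent regime, add the number of switches to each class. In the sequence-dependent regime, fix one class, and add the numbers of switches from $h$ to $k$ for all $h\ne k$ with $k$ different from that class. The remaining numbers of switches follow by balancing the entries into and the exits from each class.

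There are $O(N^{K+D})$ labels. Each determines the current time and has at most $K$ successors. A shortest path through this acyclic graph gives an optimal schedule.

<u>Second part.</u> Suppose that a controller with exponent $E-1-\varepsilon$ exists, where $\varepsilon<1$ without loss of generality. Let its off-line time be $O((N\ell)^c)$. Choose integers $s\ge2E/\varepsilon$ and $q\ge2c$.

Take a $\kappa$-CNF formula with $n$ variables and $O(n^\kappa)$ clauses. After adding a bounded number of unused variables, $2^n=M^{q+E-1}$, where $M=b^s$ and $b$ is a power of two. Lemmas 3 and 2 produce an instance with
$$N\le M^{1+1/s}\,{\rm poly}(n),\qquad \ell=O(n).$$
In state $\Sigma(t_\zeta)$, the unique optimal next class is $0$ if $\zeta$ extends to a satisfying assignment, and $d$ otherwise. Any other decision loses at least $3/4$.

Run the off-line phase once, and query the $M^q$ states $\Sigma(t_\zeta)$. This decides satisfiability. Up to factors polynomial in $n$, the total time is
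$$M^{1+1/s}+M^{2c}+M^{q+(1+1/s)(E-1-\varepsilon)}\le3M^{q+E-1-\varepsilon/2}=3\cdot2^{(1-\varepsilon')n},$$
where $\varepsilon'=\varepsilon/(2(q+E-1))$. Since $\varepsilon'$ does not depend on $\kappa$, SETH fails. $\square$

**Corollary 1.** Under SETH, for fixed $K\ge3$ and in each regime, an optimal schedule for a single instance with fixed processing times cannot be computed in time $N^{E-1-\varepsilon}\,{\rm poly}(\ell)$, for any $\varepsilon>0$.

*Proof.* In the instance above, give marker $0$ a weight so large that it is executed first. Starting at time $0$, it is completed at time $\pi$. Add $\pi-\eta t_\zeta$, which is positive for small $\eta$, to all other due-dates. The second job of an optimal schedule is then the optimal decision in $\Sigma(t_\zeta)$. Solving these $M^q$ instances gives the same contradiction. $\square$

*Remark.* The lower bound persists when every processing time is controllable within a nondegenerate interval. Allow a compression of $1/(4N\sum_{k,i}\alpha_{k,i})$ per job. This lowers the cost of any sequence by at most $1/4$, for any $\beta_k\ge0$, so the optimal decisions above do not change. In particular, the bound holds under the assumption of [3] that tardiness weights exceed compression costs.

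The results leave open the case $K=2$, the remaining factor $N$ in theorem 1, and the true exponent for controllable processing times. They concern exact decisions, and do not exclude fast approximate strategies.
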